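# Controlling the faithfulness constraints in phonotactic learning: a proof by one monotone quantity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri (2014) shows that an error-driven ranking algorithm trained on faithful mappings keeps its faithfulness constraints below a safety threshold, provided that every unfaithful mapping violates one of them and that the calibration constant is large enough. This paper reproves that theorem in a few lines, with the same hypotheses and constants, by observing that one weighted sum of ranking values never increases. A separate and longer argument gives a nearly tight worst-case bound for the same algorithm, with any number of faithfulness constraints.

Sections 1-2 describe the learning problem and the algorithm. Section 3 recalls the problem of *controlling* the *faithfulness* ($\mathcal F$) constraints and what is known about it. Section 4 contains the whole of the short proof. Sections 5-6 are a supplement, which determines how small the calibration constant can be.

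## 1 Learning phonotactics

A grammar in *Optimality Theory* (OT; Prince and Smolensky, 2004) is a ranking of a finite set of constraints. It maps each underlying form to the best of its candidate surface forms, and its *language* is the set of forms so produced. A phonotactic learner observes forms from a target language and looks for a ranking with that same language.

The constraints are of two kinds. The *markedness* ($\mathcal M$) constraints, $m\ge1$ in number, penalize surface forms. The $\mathcal F$ constraints penalize discrepancies between underlying and surface forms, and are never violated by the faithful mapping of $/y/$ to $[y]$. The *$\mathcal F$-discernibility assumption* says that every unfaithful mapping violates some $\mathcal F$ constraint.

## 2 The calibrated EDRA

An *error-driven ranking algorithm* (EDRA) stores a *ranking value* $\theta_C$ for each constraint $C$ (Boersma, 1998). The $\mathcal F$ constraints start at $0$ and the $\mathcal M$ constraints at $\theta^{\text{init}}>0$.

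On receiving a form $[y]$, the algorithm posits the underlying form $/y/$ and picks a competing candidate $[z]$. A constraint is *winner-preferring* if it assigns fewer violations to the mapping of $/y/$ to $[y]$ than to the mapping of $/y/$ to $[z]$. It is *loser-preferring* if it assigns more. A loser-preferring constraint is *undominated* if it is at least as high as every winner-preferring constraint (Tesar and Smolensky, 1998).

Let $w$ count the winner-preferring constraints and $\ell$ the undominated loser-preferring ones. If $\ell\ge1$, the algorithm performs the update (1).

(1) a. Each of the $w$ winner-preferring constraints goes up by $p$.

  b. Each of the $\ell$ undominated loser-preferring constraints goes down by $1$.

The promotion amount $p$ is *calibrated* as in (2), where $\sigma>0$ is the *calibration constant* (Magri, 2012).

(2) $\displaystyle p=\frac{\ell}{w+\sigma}$

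Since the winner is always faithful, an $\mathcal F$ constraint is never loser-preferring and thus never demoted. Under $\mathcal F$-discernibility, every update has a winner-preferring $\mathcal F$ constraint.

## 3 The $\mathcal F$-control condition

### 3.1 Why it matters

If the $\mathcal F$ constraints climb to the top, the learner accepts every form. The *$\mathcal F$-control condition* asks that each $\mathcal F$ constraint $F$ satisfy (3) at all times.

(3) $\theta_F\le\theta^{\text{init}}-m$

Magri (2013) shows, under mild assumptions on the typology, that a convergent run satisfying (3) learns the target language whenever that language does not depend on the relative ranking of the $\mathcal F$ constraints. That result is the motivation for (3) and is not used below.

### 3.2 Earlier guarantees

The main result of Magri (2014), his theorem 2, establishes (3) when $\mathcal F$-discernibility holds, $\theta^{\text{init}}>m$, and $\sigma$ satisfies (4).

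(4) $\displaystyle \sigma\ge\frac{2m+m\theta^{\text{init}}}{\theta^{\text{init}}-m}$

His proof is the only one I know of. It sorts the updates of a run by the type of comparison that triggers them, and bounds a weighted count of the updates through the fall in the sum of all ranking values. It then bounds $\theta_F$ by that count.

For a *single* $\mathcal F$ constraint and $\theta^{\text{init}}=m^k$ with $k>1$, he also sketches an argument that $\sigma$ of order $m/\log m$ suffices. The case of several $\mathcal F$ constraints is not settled there. He refers for details to an unpublished manuscript, which I have not seen.

## 4 $\mathcal F$-control from one monotone quantity

Assume $\mathcal F$-discernibility and (4), with $\theta^{\text{init}}>m$. Fix an $\mathcal F$ constraint $F$ and consider the quantity (5), where $M$ ranges over the $\mathcal M$ constraints.

(5) $\displaystyle \Phi=\sigma\,\theta_F+\sum_M\theta_M$

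*The quantity $\Phi$ never increases.* An update adds at most $p$ to $\theta_F$. It adds at most $wp-\ell$ to $\sum_M\theta_M$, and $wp-\ell=-\sigma p$ by (2).

*No $\theta_M$ falls below $-1$.* When $M$ is demoted, it is at least as high as some winner-preferring $\mathcal F$ constraint, whose value is nonnegative.

Since $\Phi$ starts at $m\theta^{\text{init}}$, these two facts and (4) give (6) at every time.

(6) $\displaystyle \sigma\,\theta_F\;=\;\Phi-\sum_M\theta_M\;\le\;m\theta^{\text{init}}+m\;<\;\sigma\,(\theta^{\text{init}}-m)$

Dividing by $\sigma$ completes the proof.

**Theorem 1 (Magri 2014, theorem 2)** *Take any language in a typology satisfying $\mathcal F$-discernibility, and any run of the EDRA on it. Let the $\mathcal F$ constraints start at $0$ and the $m$ $\mathcal M$ constraints at $\theta^{\text{init}}>m$. If promotion is calibrated as in (2) and $\sigma$ satisfies (4), then every $\mathcal F$ constraint stays strictly below $\theta^{\text{init}}-m$ at all times.* ■

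Two ideas here are Magri's: calibration makes a sum of ranking values fall, and discernibility puts a floor under the $\mathcal M$ constraints. The simplification comes from giving $F$ the weight $\sigma$, so that its gain is offset by the markedness loss *within each update*. The history of the run then plays no role. This removes the classification of the updates, their counters, and the intermediate weighted count, together with the estimates linking that count to the sum of the ranking values and to $\theta_F$.

It also removes a difficulty. Magri's step (14a) credits $F$ with $1/(w+\sigma)$ per update, whereas (2) gives it $\ell/(w+\sigma)$. When $\ell>1$, his argument has to be amended by carrying $\ell$ through the count. The proof above never estimates $\ell$ or $p$.

## 5 $\mathcal F$-control with a sharper bound

The bound (4) forces $\sigma>m$. This section does better by using the fact that no promoted constraint is higher than a demoted one. It assumes neither (4) nor $\mathcal F$-discernibility.

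I borrow the idea of bounding the sums over all sets of constraints simultaneously from Magri (2014, bound (21)), who applies it to the $\mathcal M$ constraints alone. Similar invariants are used for cup games (Kuszmaul and Westover, 2020). Here $F$ is admitted into the sets, so that no reduction to a special case is needed. The geometric factor is the one in Magri's diagonal example, and it has an analogue in water transport on complete graphs (Häggström and Hirscher, 2015).

### 5.1 The invariant

Fix an $\mathcal F$ constraint $F$, and define $s$, $q$ and $T$ as in (7).

(7) $\displaystyle s=\sigma+1,\qquad q=\frac{s}{s+1},\qquad T=\theta^{\text{init}}+1+\frac ms$

Give $F$ the *weight* $s$ and each $\mathcal M$ constraint the weight $1$. The *depth* of a constraint $C$ is $T+1-\theta_C$. Let $S$ be a set consisting of $k\geq 0$ $\mathcal M$ constraints and possibly $F$. Define:

- $n(S)$, the total weight of $S$;
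- $D(S)$, the sum over $S$ of weight times depth;
- $g(S)=sTq^{m-k}$ if $F\in S$, and $g(S)=0$ otherwise.

I claim that (8) holds for every such $S$ at all times.

(8) $\displaystyle D(S)\ge\frac{n(S)^2}{s}+g(S)$

Initially, each $\mathcal M$ constraint has depth $2+m/s\ge 2+k/s$, and $F$ has depth $T+1$. If $F\notin S$, then $D(S)\ge k^2/s$. If $F\in S$, then

$$D(S)\ \ge\ s(T+1)+2k+\frac{k^2}{s}\ =\ \frac{(s+k)^2}{s}+sT.$$

In both cases (8) holds.

### 5.2 The effect of an update

Suppose that (8) holds for all sets before an update, and fix $S$. Let $X$ be the set of promoted constraints inside $S$, and $Y$ the set of demoted constraints outside $S$. Write $n=n(S)$, $u=n(X)$ and $j=n(Y)$. As $Y$ contains only $\mathcal M$ constraints, $j$ is also its size.

The update lowers $D(S)$ by $up-(\ell-j)$. If $u=0$, this amount is not positive and (8) is preserved. Otherwise $w\ge1$. Since also $u\le w+\sigma$ and $j\le \ell$, we obtain (9).

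(9) $\displaystyle up-(\ell-j)\;=\;\frac{uj}{w+\sigma}-\Big(1-\frac{u}{w+\sigma}\Big)(\ell-j)\;\le\;\frac{uj}{s}$

It thus suffices to show that, before the update, $S$ satisfies (8) with $uj/s$ to spare. To this end, compare $S$ with $S\setminus X$ and $S\cup Y$, as in (10).

(10) a. $\;j\,D(S\setminus X)+u\,D(S\cup Y)\le(u+j)\,D(S)$

  b. $\;j\,(n-u)^2+u\,(n+j)^2=(u+j)(n^2+uj)$

  c. $\;j\,g(S\setminus X)+u\,g(S\cup Y)\ge(u+j)\,g(S)$

Inequality (10a) is equivalent to $uD(Y)\le jD(X)$. This holds because the members of $Y$ are undominated, so none of them is deeper than any member of $X$. Identity (10b) follows by expanding the squares.

Inequality (10c) is trivial if $F\notin S$. If $F\in S$, it follows from the two estimates in (11).

(11) $\displaystyle g(S\cup Y)\ge\Big(1+\frac js\Big)g(S),\qquad g(S\setminus X)\ge\Big(1-\frac us\Big)g(S)$

The first is Bernoulli's inequality for $q^{-j}=(1+1/s)^j$. For the second, if $F\in X$, then $u\ge s$ and the right side is not positive. If $F\notin X$, then $g(S\setminus X)=q^u g(S)$, and Bernoulli's inequality gives $q^u\ge1-u/(s+1)\ge 1-u/s$.

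Now add $j$ times (8) for $S\setminus X$ to $u$ times (8) for $S\cup Y$. Applying (10) and dividing by $u+j$ yields (12).

(12) $\displaystyle D(S)\ge\frac{n^2}{s}+g(S)+\frac{uj}{s}$

This is the required margin, so (8) is an invariant. For $S=\{F\}$, it reads $s(T+1-\theta_F)\ge s+sTq^m$, which gives the following bound.

**Theorem 2** *Consider any run of the EDRA of section 2, with any $\sigma>0$ and any number of $\mathcal F$ constraints. Every $\mathcal F$ constraint $F$ satisfies (13) at all times.*

(13) $\displaystyle \theta_F\le\Big(\theta^{\text{init}}+1+\frac{m}{\sigma+1}\Big)\Big(1-\Big(\frac{\sigma+1}{\sigma+2}\Big)^m\Big)$ ■

If $\theta^{\text{init}}>m$ and (4) holds, then $\sigma>m$. The first factor in (13) is then below $\theta^{\text{init}}+2$, and the second is below $m/\sigma$ by Bernoulli's inequality. By (4), their product is below $\theta^{\text{init}}-m$. Theorem 1 therefore remains true without $\mathcal F$-discernibility.

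## 6 $\mathcal F$-control with the smallest calibration constant

Theorem 2 is nearly tight, as shown by the *diagonal* example of Magri (2014, section 5). For $i=1,\dots,m$, take two forms $y_i$ and $z_i$, each having these two as its only candidates. Let $M_i$ penalize only $[y_i]$, and let a single constraint $F$ penalize every unfaithful mapping. The target grammar ranks $F$ on top, so every form is licit.

For $i=1,\dots,m$ in turn, feed $[y_i]$ with the competitor $[z_i]$ until it causes no further update. Each update in stage $i$ lowers $M_i$ by $1$ and raises $F$ by $1/s$. If the stage starts with $\theta_F=x$ and lasts $t$ updates, it ends with $\theta^{\text{init}}-t<x+t/s$. Hence $F$ gains $t/s>(\theta^{\text{init}}-x)/(s+1)$, and the difference $\theta^{\text{init}}-\theta_F$ ends below $q(\theta^{\text{init}}-x)$. After $m$ stages, (14) holds.

(14) $\theta_F>\theta^{\text{init}}(1-q^m)$

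The bounds (13) and (14) differ by less than $1+m/s$. To turn them into conditions on $\sigma$, use $e^{-1/s}\le q\le e^{-1/(s+1)}$.

If $\theta^{\text{init}}e^{-m/s}\ge2m+1$, then (13) gives

$$\theta_F\ \le\ T-\theta^{\text{init}}q^m\ <\ (\theta^{\text{init}}+1+m)-(2m+1)\ =\ \theta^{\text{init}}-m.$$

If instead $\theta^{\text{init}}e^{-m/(s+1)}\le m$, then (14) gives $\theta_F>\theta^{\text{init}}-m$. Taking logarithms in these two conditions yields the last result.

**Theorem 3** *For the EDRA of section 2, with any number of $\mathcal F$ constraints, condition (3) holds in every run if $\theta^{\text{init}}>2m+1$ and (15a) holds. It fails in some run on the diagonal example if $\theta^{\text{init}}>m$ and (15b) holds.*

(15) a. $\displaystyle\;\sigma+1\ge\frac{m}{\ln\big(\theta^{\text{init}}/(2m+1)\big)}$

  b. $\displaystyle\;\sigma+2\le\frac{m}{\ln\big(\theta^{\text{init}}/m\big)}$ ■

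For $\theta^{\text{init}}=m^k$ with $k>1$ fixed, both thresholds are asymptotic to $m/((k-1)\ln m)$ as $m$ grows. The order $m/\log m$ found by Magri for one $\mathcal F$ constraint thus holds for any number of them. His estimate (16) has $k$ in place of $k-1$, but the inequality from which he derives it is equivalent to $q^m\ge m^{1-k}$, which gives the constant stated here.
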